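\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Cost of a Bias Term in Benign Overfitting of Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A maximum margin classifier can fit noisy labels and still be nearly optimal on new data. For heavy-tailed mixtures, \citet{Kondo2025} proved this for classifiers with an intercept, under an additional lower bound on the trace of the noise covariance $\Sigma$, and left open whether the addition is necessary. We determine what the intercept costs. It requires no additional dimension: $\Tr(\Sigma)\gg n\|\Sigma\|$ is enough, however the intercept is penalized. It does require additional signal, and we give a necessary and sufficient condition on how much. We also find the limiting law of the test error, which the intercept can make random. Under isotropic noise with flipped labels, the classifier with an appended constant feature overfits benignly if and only if $p\gg n$ and $\|\mu\|^4\gg p/n$. The earlier guarantee needed at least $p\gtrsim n^3$. An unpenalized intercept also needs $\|\mu\|^2\gg p/n^{3/2}$, and more when small noise vectors are common.
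\end{abstract}

\section{Introduction}
Fitting every training label, including the wrong ones, need not harm prediction in high dimension. Such benign overfitting is well understood for least squares \citep{Bartlett2020}. In classification the usual object of study is the maximum margin classifier, which gradient descent selects on separable data \citep{Soudry2018}. Risk bounds for sub-Gaussian mixtures were obtained by \citet{Chatterji2021}, \citet{Cao2021} and \citet{Wang2022}. \citet{Tsigler2025} treat ridge regression and the minimum norm interpolator, and \citet{Hashimoto2025} allow heavy tails and unequal noise norms. The classifiers in these works pass through the origin.

\citet{Kondo2025} added an intercept to the model of \citet{Hashimoto2025} by appending a constant feature. His argument keeps the augmented noise vectors nearly orthogonal. Outside the noiseless large-signal regime, it needs $\Tr(\Sigma)\gtrsim n^{3/2+2/k+1/l}$, where $k$ and $l$ are moment exponents, on top of a homogeneous condition at least as strong as $\Tr(\Sigma)\gtrsim n^{3/2}\|\Sigma\|_F$. He notes that the new requirement might come from the method of proof.

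A separate literature studies the unpenalized intercept when the dimension is very large. \citet{Hall2005} and \citet{Nakayama2017} showed that unequal class sizes or covariance traces can shift the intercept until one class is always misclassified. A random version of this shift drives our lower bounds. For growing $n$, Corollary 2 of \citet{Nakayama2017} assumes clean labels, concentrated noise norms and, in our notation, $\|\mu\|^2\gg n\|\Sigma\|_F$. This is $n^{3/2}$ times the homogeneous threshold at which we work. \citet{Nakayama2026a,Nakayama2026b} has recently extended that analysis to spiked covariances and to outliers.

We identify the effect of the intercept for clean and noisy labels and for every penalty. The learned intercept follows the imbalance of the training labels, each weighted by its inverse squared noise norm. It is harmless exactly when the resulting shift is negligible against the signal. The proof compares the dual solution with a two-parameter ridge regression. It does not need the Gram matrix to be close to the identity, or every point to be a support vector.

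The paper makes three contributions.
\begin{enumerate}
\item We prove a finite-sample bound of the same form as Kondo's under the dimension condition $\Tr(\Sigma)\gtrsim n\|\Sigma\|$, with no upper limit on the signal (Theorem~\ref{thm:bound}).
\item We give necessary and sufficient conditions for benign overfitting with an intercept (Theorem~\ref{thm:iff}). This is our main result. For isotropic noise with flipped labels the characterization needs no prior assumption on the dimension (Corollary~\ref{cor:iso}).
\item We find the limiting law of the test error below, at and above the threshold (Theorem~\ref{thm:limit}).
\end{enumerate}

\section{Preliminaries and Problem Setup}

\subsection{Model (EM)}
We use the model of \citet{Hashimoto2025} in the form adopted by \citet{Kondo2025}. The sample $(x_i,y_{N,i})_{i\le n}$ is i.i.d., with
\[
x=y\mu+z,\qquad z=g\Sigma^{1/2}\xi .
\]
Here $\mu\in\R^p$ and $\Sigma\succeq0$ are deterministic and nonzero. The label $y$ is uniform on $\{-1,1\}$, and $y_N$ is $y$ flipped with probability $\eta\in[0,1/2)$. The label, the flip, $g$ and $\xi$ are independent, and:
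\begin{enumerate}
\item $g>0$, $\E g^2=1$, and $\E g^{-k}<\infty$ for some $k\in(2,4]$;
\item the $\xi_j$ are independent and centered, with $\E\xi_j^2=1$ and $\E|\xi_j|^r\le K$ for some $r\in(2,4]$.
\end{enumerate}
The earlier conditions also involve an exponent $l\ge2$ with $\E g^l<\infty$. It plays no part here.

\subsection{The Inhomogeneous Model}
For a bias scale $B\in[0,\infty]$, let $\hat f(x)=\ip{\hat w}{x}+\hat b$, where $(\hat w,\hat b)$ solves
\begin{equation}\label{eq:svm}
\min\ \|w\|^2+b^2/B^2\quad\text{subject to}\quad y_{N,i}(\ip{w}{x_i}+b)\ge1\ \text{ for all } i .
\end{equation}
For finite $B$ this is the homogeneous maximum margin classifier on the features $(x,B)$. Kondo's classifier has $B=1$. The value $B=0$ forces $b=0$, and $B=\infty$ gives the usual hard-margin support vector machine. The test error, conditional on the sample, is
\[
R=\PP(\sgn\hat f(x)\ne y_N)=\eta+(1-2\eta)R_0,\qquad R_0=\PP(\sgn \hat f(x)\ne y).
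\]
In asymptotic statements $n\to\infty$, while $\eta,r,K$ and the law of $g$ stay fixed. Everything else, including $B$, may depend on $n$. Overfitting is \emph{benign} if \eqref{eq:svm} is feasible with probability tending to one and $R\to\eta$ in probability.

\subsection{Notations and Key Events}\label{sec:events}
Write $s_i=y_{N,i}$, $u=1-2\eta$ and $\|a\|_\Sigma=\|\Sigma^{1/2}a\|$. The relation $a_n\gg b_n$ means $b_n/a_n\to0$. Put
\[
\rho=\frac{\E g^{-2}}{\Tr(\Sigma)},\qquad
\sigma=\frac{\|\Sigma\|_F}{\sqrt{n\E g^{-2}}},\qquad
\Lambda=\frac{B^2}{1+n\rho B^2},
\]
with $\Lambda=1/(n\rho)$ when $B=\infty$. Thus $\Lambda$ is of order $\min\{B^2,\Tr(\Sigma)/n\}$. Our results depend on $B$ only through $\Lambda$.

Multiplying $\mu$, $\Sigma^{1/2}$ and $B$ by a common factor changes neither $R$ nor our hypotheses. In the rest of this subsection and in the proofs of the theorems we therefore take $\Tr(\Sigma)=1$, so that $\rho=\E g^{-2}\ge1$. Let $V$ have rows $v_i=\Sigma^{1/2}\xi_i$, and let $H$ be $VV^\top$ with its diagonal set to zero. Define
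\[
q_i=1/g_i,\qquad d_i=\max\{\|v_i\|^2,1/20\},\qquad t_i=q_i/d_i,\qquad \omega_i=q_i^2/d_i,\qquad W=\sum_i\omega_i .
\]
The values of $(y_i,s_i)$ divide the sample into four \emph{groups} $I$, with probabilities $\pi_I\in\{(1-\eta)/2,\eta/2\}$. Let $q_I$ and $t_I$ be $q$ and $t$ with the entries outside $I$ set to zero, and let $W_I=\sum_{i\in I}\omega_i$. We use three events:
\begin{align*}
F_1&=\{\|V^\top a\|^2\ge\|a\|^2/20\text{ for all }a\in\R^n\},\\
F_2(\varepsilon)&=\{\|V\mu\|\le\varepsilon\|\mu\|,\text{ and }\|Ht_I\|\le60\varepsilon\|q_I\|\text{ for all }I\},\\
F_3(\beta)&=\Big\{\Big|\frac{\|q_I\|^2}{n\rho}-\pi_I\Big|\le\beta\text{ and }\Big|\frac{W_I}{n\E\omega_1}-\pi_I\Big|\le\beta\text{ for all }I\Big\}.
\end{align*}
On $F_1$ we have $d_i=\|v_i\|^2$, so $\omega_i=\|z_i\|^{-2}$. These are the weights that appear in \citet{Hashimoto2025}.

\section{Main Results}

\subsection{Finite-Sample Bound}
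One statement covers clean and noisy labels. Let $\eta_*=\min\{\eta,1-2\eta\}$ if $\eta>0$, and $\eta_*=1$ if $\eta=0$.

\begin{theorem}[Test Error Bound]\label{thm:bound}
In Model (EM) there are a universal constant $c$ and a constant $C$, depending only on $r,K,k$ and the law of $g$, with the following property. Let $\delta\in(0,1)$, $B\in[0,\infty]$ and $n\ge\delta^{-\frac2{k-2}}(C/\eta_*)^{\frac k{k-2}}$. Suppose that
\[
\Tr(\Sigma)\ge\frac{Cn\|\Sigma\|}{\delta(1-2\eta)^2}
\qquad\text{and}\qquad
\|\mu\|^2\ge\frac{C}{1-2\eta}\max\{S_{Hom},S_{Inhom}\},
\]
where
\[
S_{Hom}=\sqrt{\frac{\|\Sigma\|\Tr(\Sigma)}{n\delta}},\qquad S_{Inhom}=\delta^{-2/k}n^{2/k-1}\Lambda .
\]
Then, with probability at least $1-5\delta$, problem \eqref{eq:svm} is feasible and
\begin{equation}\label{eq:bound}
R\le\eta+\frac{c\|\Sigma\|}{1-2\eta}\Big(\eta n\rho+\frac1{\|\mu\|^2}+\frac1{n\rho\|\mu\|^4}\Big).
\end{equation}
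\end{theorem}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:bound}]
Regress $s_i$ on $(y_i,1)$ with weights $\omega_i$ and ridge penalties $\|\mu\|^{-2}$ and $B^{-2}$. The weighted residuals form a feasible point of the dual of \eqref{eq:svm}. This point accounts exactly for the constant feature, so the error in the comparison does not grow with $B$. The events $F_1$ and $F_2$ place it near the dual optimum. Averaging the margin constraints over each clean group then bounds $\ip{\hat w}{\mu}-|\hat b|$ from below. Appendix~\ref{sec:proof1} gives the proof.
\end{proof}

\subsection{Necessary and Sufficient Conditions}
Consider the conditions
\begin{gather}
\|\mu\|^2\gg\|\mu\|_\Sigma,\tag{H1}\label{H1}\\
\|\mu\|^2\gg\|\Sigma\|_F/\sqrt n,\tag{H2}\label{H2}\\
n\,\E\min\Big\{1,\Big(\frac{\Lambda}{n\|\mu\|^2g^2}\Big)^2\Big\}\to0.\tag{I}\label{I}
\end{gather}
The first two do not involve $B$, and are familiar from the sub-Gaussian homogeneous theory \citep{Cao2021}. Condition \eqref{H1} is what the signal assumption in Theorems 1 and 3 of \citet{Kondo2025} becomes as $\delta\to0$. Condition \eqref{I} is the cost of the intercept.

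\begin{theorem}[Exact Cost of the Intercept]\label{thm:iff}
Consider Model (EM) with $\eta\in[0,1/2)$, $\Tr(\Sigma)\gg n\|\Sigma\|$, and any sequence $B\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If \eqref{H1}, \eqref{H2} and \eqref{I} hold, overfitting is benign.
\item[(b)] If overfitting is benign, \eqref{H2} and \eqref{I} hold.
\item[(c)] Benign overfitting also implies \eqref{H1} in each of these cases: $g$ is unbounded; $\xi$ is Gaussian; $\sqrt n\|\Sigma\|=O(\|\Sigma\|_F)$.
\end{enumerate}
In particular, under \eqref{H1}, the classifier with an intercept overfits benignly if and only if the homogeneous classifier does and \eqref{I} holds.
\end{theorem}

Condition \eqref{I} is easy to evaluate. As $a\downarrow0$, the function $\E\min\{1,a^2g^{-4}\}=\int_0^1\PP(g<a^{1/2}t^{-1/4})\,dt$ is of order $a^2$ in the first case below and $a^{\alpha/2}$ in the second. Hence
\begin{equation}\label{eq:explicit}
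\eqref{I}\iff
\begin{cases}
\|\mu\|^2\gg\Lambda\, n^{-1/2}&\text{if }\E g^{-4}<\infty,\\
\|\mu\|^2\gg\Lambda\, n^{2/\alpha-1}&\text{if }\PP(g\le t)\asymp t^\alpha\text{ as }t\downarrow0,\text{ with }2<\alpha<4 .
\end{cases}
\end{equation}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:iff}]
Theorem~\ref{thm:bound} settles the case in which $n\rho\|\mu\|^2$ stays away from zero. When $n\rho\|\mu\|^2\to0$, Lemma~\ref{lem:expand} shows that $\hat f(x)/(n\rho)$ has leading term
\begin{equation}\label{eq:nuU}
\ip{u\mu+\nu}{x}+\Lambda U,\qquad\text{where}\quad
\nu=\frac1{n\rho}\sum_i\frac{s_iz_i}{\|z_i\|^2},\quad U=\frac1{n\rho}\sum_i\frac{s_i}{\|z_i\|^2}.
\end{equation}
The delicate part is the intercept, which has to be located on the scale of its own fluctuations although some margin constraints may be slack. We show that the total weighted slack is of second order, so the constraints can be summed as though they were equalities. For the converse, $\Lambda U/\|\mu\|^2$ is a sum of $n$ i.i.d.\ symmetric terms. Such a sum stays in a fixed interval with probability tending to one only if it tends to zero. Appendix~\ref{sec:proof2} gives the proof.
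\end{proof}

\subsection{Limiting Test Error}
Suppose that for some $\tau_n>0$,
\begin{equation}\label{eq:Y}
\frac1{n\tau_n\E g^{-2}}\sum_i\frac{s_i}{g_i^2}\Longrightarrow Y,\qquad Y\text{ nondegenerate}.
\end{equation}
Then $Y$ is symmetric stable and has a density. If $\E g^{-4}<\infty$, this holds with $Y\sim N(0,1)$ and $\tau_n=(\E g^{-4}/n)^{1/2}/\E g^{-2}$. If $t^{-\alpha}\PP(g\le t)$ has a finite positive limit as $t\downarrow0$, with $2<\alpha<4$, it holds with $\tau_n=n^{2/\alpha-1}$ and $Y$ of index $\alpha/2$ \citep[Chapter XVII]{Feller1971}.

\begin{theorem}[Limit Law]\label{thm:limit}
In Model (EM) assume \eqref{eq:Y}, $\Tr(\Sigma)\gg n\|\Sigma\|$, $\|\Sigma\|_F\gg\|\Sigma\|$ and $\|\mu\|^2+\sigma\gg\|\mu\|_\Sigma$. Let $\Gamma_n=(1-2\eta)\|\mu\|^2+\sigma+\Lambda\tau_n$, and suppose that
\[
\Gamma_n^{-1}\big((1-2\eta)\|\mu\|^2,\ \sigma,\ \Lambda\tau_n\big)\to(A_1,A_2,A_3).
\]
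Then, with $G\sim N(0,1)$ and $G,g,y,Y$ independent,
\[
R\Longrightarrow\eta+(1-2\eta)\,\PP\big(A_1+A_2\,gG+A_3\,yY<0\mid Y\big).
\]
\end{theorem}

For $\Sigma$ proportional to $I_p$, the three growth conditions all follow from $p\gg n$.

\begin{proof}[Proof Sketch for Theorem~\ref{thm:limit}]
Given the sample, $\ip\nu z$ in \eqref{eq:nuU} is asymptotically distributed as $\sigma gG$. The term $\Lambda U$ is shared by all test points, so its randomness survives in $R$. Appendix~\ref{sec:proof3} gives the proof.
\end{proof}

\subsection{Isotropic Case}

\begin{corollary}\label{cor:iso}
In Model (EM) let $\Sigma=I_p$ and $\eta\in(0,1/2)$. Overfitting is benign if and only if
\[
p\gg n,\qquad\|\mu\|\gg(p/n)^{1/4},\qquad\text{and \eqref{I} holds.}
\]
For bounded $B$, in particular $B=1$, the first two conditions imply the third. For $B=\infty$ and $\E g^{-4}<\infty$, the third is $\|\mu\|^2\gg p/n^{3/2}$.
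\end{corollary}

Beyond Theorem~\ref{thm:iff}, this requires showing that $p\gg n$ is necessary. We do so in Appendix~\ref{sec:proofcor}.

\section{Discussion}

\subsection{Comparison of Assumptions and Interpretation}
Table~\ref{tab:comparison} compares the results for noisy labels.

\begin{table}[h!]
\centering\small
\caption{Conditions with an intercept, for fixed $\eta>0$ and $\delta$.}\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
&\textbf{\citet{Kondo2025}}&\textbf{This paper}\\
\midrule
Bias scale&$B=1$&$B\in[0,\infty]$\\
\addlinespace
Lower bound on $\Tr(\Sigma)$&$n^{\frac12+\frac2r+\frac1l}\max\{p^{\frac2r-\frac12},n^{\frac2r}\}\|\Sigma\|_F$&$n\|\Sigma\|$\\
\addlinespace
Cost of the intercept&$\Tr(\Sigma)\gtrsim n^{\frac32+\frac2k+\frac1l}$ (sufficient)&\eqref{I} (necessary and sufficient)\\
\addlinespace
Factor in the error bound&$\max\{\|\Sigma\|,1\}$&$\|\Sigma\|$\\
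\addlinespace
Isotropic dimension&$p\gtrsim\max\{n^{\frac{4+(1+2/l)r}{2(r-2)}},n^{1+\frac8r+\frac2l}\}\ge n^3$&$p\gg n$ (necessary)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The signal conditions in Theorem~\ref{thm:bound}.}
For $B=1$, the condition involving $S_{Inhom}$ follows from the sample size condition whenever $\|\mu\|\ge1$. For $\|\mu\|<1$, Kondo's excess error bound is at least a constant. The condition involving $S_{Hom}$ asks that the last term of \eqref{eq:bound} be at most a multiple of $\delta$. When it fails, \eqref{eq:bound} holds trivially with $c$ replaced by $C^2\E g^{-2}/\delta$. For fixed $\delta$ and $\eta$ we therefore recover Theorems 1 and 3 of \citet{Kondo2025} up to constants, without his case distinctions on the signal.

\paragraph{A large trace does not control the intercept.}
Take $g\equiv1$, Gaussian $\xi$, $p=n^{10}$, $\Sigma=n^{-7}I_p$ and $\|\mu\|^2=1/n$. Both of Kondo's trace conditions hold, though his error bound is vacuous. By Theorem~\ref{thm:limit}, $R\to\eta$ for $B=0$ and $R\to1/2$ for $B=1$. In general, when $\E g^{-4}<\infty$, condition \eqref{I} adds something to \eqref{H2} exactly when $\Lambda/\|\Sigma\|_F$ is unbounded.

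\paragraph{Role of $k$.}
Points with small noise norm carry large weight in $U$, and a few of them can unbalance it. By \eqref{eq:explicit}, this dependence on the lower tail of $g$ is real, and the exponent $2/k-1$ in $S_{Inhom}$ cannot be lowered.

\subsection{Implications}
The way the intercept is penalized matters even for balanced classes. Let $\Sigma=I_p$, $g\equiv1$ and $p\gg n^2$. Throughout the range $\sqrt{p/n}\ll\|\mu\|^2\ll p/n^{3/2}$, appending a constant $1$ gives test error tending to $\eta$, while the usual support vector machine has test error tending to $1/2$. At the upper end of this range the outcome is all or nothing. If $B=\infty$ and $(1-2\eta)\|\mu\|^2n^{3/2}/p\to a$, the limit of $R$ equals $\eta$ with probability $\PP(|G|<a)$ and equals $1/2$ otherwise.

\subsection{Limitations and Future Work}
For anisotropic noise we assume $\Tr(\Sigma)\gg n\|\Sigma\|$, and we do not claim that this is necessary. Covariances with larger spikes remain to be treated. We prove the necessity of the homogeneous condition \eqref{H1} only in the cases of Theorem~\ref{thm:iff}(c). Our expansion also uses the equal class probabilities of Model (EM).

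\section{Conclusion}
In Model (EM), once the effective rank far exceeds the sample size, a bias term costs signal strength and no further dimension. Condition \eqref{I} gives that cost exactly. When the condition fails, the weighted imbalance of the training labels leaves a nonvanishing excess error, whose limiting law can be computed.

\appendix
\section{Appendix}
Appendix~\ref{sec:A1} treats the key events and approximates the classifier. Appendix~\ref{sec:A2} deduces the theorems. Appendix~\ref{sec:A3} proves the corollary and two standard probabilistic facts, Lemmas~\ref{lem:regular} and~\ref{lem:zeroone}.

We take $\Tr(\Sigma)=1$ until Appendix~\ref{sec:A3}, so $\|\Sigma\|_F^2\le\|\Sigma\|$. Let $\mathcal G$ be generated by $(g_i,y_i,s_i)_{i\le n}$, and put $\iota=\|d_1^{-1}-1\|_{L^2}\le19$. By Lemma~\ref{lem:regular}(c) and bounded convergence, $\iota\to0$ when $\|\Sigma\|\to0$. Since $\E d_1\le21/20$, we have $\E\omega_1/\rho\in[20/21,20]$. Write $t^s=(s_it_i)_i$ and $t^y=(y_it_i)_i$.

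\subsection{Analysis of the Events and the Classifier}\label{sec:A1}

\subsubsection{Event $F_1$: Lower Bound on the Gram Matrix}

\begin{lemma}\label{lem:F1}
There is $C=C(r,K)$ such that $\PP(F_1)\ge1-2\delta$ whenever $Cn\|\Sigma\|\log(2/\delta)\le1$.
\end{lemma}

\begin{proof}
\emph{Step 1: One direction.} Fix a unit vector $a$ and let $X=\sum_ia_i\xi_i$, so that $\|V^\top a\|=\|X\|_\Sigma$. The coordinates of $X$ are independent and centered, with unit variance and bounded $r$th moments (Appendix~\ref{sec:aux}). Choose $L=L(r,K)\ge1$ with $\E[X_j^2;|X_j|>L]\le1/8$ for all $j$.

Form $X'$ by keeping each coordinate with $|X_j|>L$ and independently resampling every other coordinate from its law given $|X_j|\le L$. Then $D=X-X'$ has independent symmetric coordinates bounded by $2L$, and
\[
\E D_j^2=2\Big(\E[X_j^2;|X_j|\le L]-\frac{\E[X_j;|X_j|\le L]^2}{\PP(|X_j|\le L)}\Big)\ge2\Big(\frac78-\frac1{56}\Big)\ge1 .
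\]
Thus $\E\|D\|_\Sigma^2\ge1$. The Hanson--Wright inequality \citep[Theorem 1.1]{RV2013} bounds the probability that $D^\top\Sigma D$ deviates from its mean by at least $t$ by $2\exp(-c_L\min\{t^2/\|\Sigma\|_F^2,\,t/\|\Sigma\|\})$. Given the positions and values of the large coordinates, $X$ and $X'$ are i.i.d. Jensen's inequality therefore gives
\[
\PP\big(\|X\|_\Sigma^2\le\tfrac18\big)^2\le\PP\big(\|X\|_\Sigma^2\le\tfrac18,\ \|X'\|_\Sigma^2\le\tfrac18\big)\le\PP\big(\|D\|_\Sigma^2\le\tfrac12\big)\le2e^{-c_L/(4\|\Sigma\|)}.
\]

\emph{Step 2: All directions.} We use random rounding, as in \citet{Livshyts2018}. Let $\epsilon=\sqrt\delta/4$. By a volume comparison, the lattice $(\epsilon/\sqrt n)\mathbb Z^n$ has at most $(C'/\epsilon)^n$ points with norm in $[3/4,5/4]$, where $C'$ is absolute. By Step 1 and a union bound, with probability at least $1-\delta$ every such point $a'$ has $\|V^\top a'\|^2\ge9/128$. Also $\|V\|_F^2\le n/\delta$ with probability at least $1-\delta$.

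Fix $V$ with both properties and a unit vector $a$. Round each $a_i$ independently to a neighboring lattice value $a_i'$, with mean $a_i$. Then $\|a'-a\|\le1/4$, and averaging over the rounding gives
\[
\frac9{128}\le\E\|V^\top a'\|^2\le\|V^\top a\|^2+\frac{\epsilon^2}{4n}\|V\|_F^2\le\|V^\top a\|^2+\frac1{64}.
\]
Hence $\|V^\top a\|^2\ge7/128>1/20$.
\end{proof}

\subsubsection{Events $F_2$ and $F_3$: Cross Terms and Group Weights}

\begin{lemma}\label{lem:F2}
We have $\E\|V\mu\|^2=n\|\mu\|_\Sigma^2$ and $\E\|Ht^s\|^2\le400n^2\rho\|\Sigma\|_F^2$. For every $i$ and every $\mathcal G$-measurable $a\in\R^n$,
\begin{equation}\label{eq:second}
\E\Big[\Big(\sum_jH_{ij}a_j/d_j\Big)^2\,\Big|\,\mathcal G\Big]\le\|a\|^2\big(400\|\Sigma\|_F^2+n\iota^2\|\Sigma\|^2\big).
\end{equation}
If $n\|\Sigma\|\le1$, then $F_2(\sqrt{n\|\Sigma\|/\delta})$ has probability at least $1-2\delta$.
\end{lemma}

\begin{proof}
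The first identity is immediate. Integrating out $\xi_i$ turns the left side of \eqref{eq:second} into $\E[\|\sum_{j\ne i}a_j\Sigma\xi_j/d_j\|^2\mid\mathcal G]$. The variance of this sum is at most $400\|a\|^2\|\Sigma\|_F^2$. By Bessel's inequality,
\[
\|\E[\xi_1/d_1]\|=\|\E[\xi_1(d_1^{-1}-1)]\|\le\iota,
\]
so its mean has norm at most $\sqrt n\,\iota\|a\|\|\Sigma\|$. This proves \eqref{eq:second}. For $Ht^s$ the cross terms vanish, because the $s_j$ are i.i.d.\ uniform signs independent of the noise. Only the first contribution remains.

If $n\|\Sigma\|\le1$, then \eqref{eq:second} gives $\E[\|Ht_I\|^2\mid\mathcal G]\le800n\|\Sigma\|\|q_I\|^2$. By Markov's inequality, each of the four group conditions fails with probability at most $\delta/4$, and the condition on $V\mu$ with probability at most $\delta$.
\end{proof}

\begin{lemma}\label{lem:F3}
There is $C_g$, depending on $k$ and the law of $g$, such that $\PP(F_3(C_g\delta^{-2/k}n^{2/k-1}))\ge1-\delta$.
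\end{lemma}

\begin{proof}
Each of the eight deviations in $F_3$ is an average of i.i.d.\ centered variables with a bounded moment of order $k/2\in(1,2]$. By the von Bahr--Esseen inequality \eqref{eq:vbe}, its moment of that order is $O(n^{1-k/2})$. Apply Markov's inequality and a union bound.
\end{proof}

\subsubsection{Comparison with a Two-Parameter Ridge Regression}
It is well known that nearly orthogonal noise acts as a diagonal regularizer in the dual problem \citep{Nakayama2017,Shamir2022}. \citet{Nakayama2026b} uses strong concavity to transfer the solution of such a reduced problem when $n$ is fixed. We need a quantitative comparison that is uniform in $B$ and also controls the slack in the constraints.

Let $(m^*,b^*)$ be the unique minimizer, and $J^*$ the minimum, of
\[
J(m,b)=\frac{m^2}{\|\mu\|^2}+\frac{b^2}{B^2}+\sum_i\omega_i(s_i-my_i-b)^2 .
\]
Clipping the two values $b\pm m$ to $[-1,1]$ does not increase the sum. Since clipping is odd and $1$-Lipschitz, it does not increase $|m|$ or $|b|$ either. By uniqueness $|m^*|+|b^*|\le1$. The residuals $h_i=s_i-m^*y_i-b^*$ therefore satisfy $s_ih_i\ge0$.

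Put $\gamma_i^*=\omega_ih_i$. The normal equations are
\begin{equation}\label{eq:normal}
m^*=\|\mu\|^2\sum_i\gamma_i^*y_i,\qquad b^*=B^2\sum_i\gamma_i^*,
\end{equation}
where the second means $\sum_i\gamma_i^*=0$ if $B=\infty$. Let bars denote averages with weights $\omega_i/W$. Then \eqref{eq:normal} reads
\begin{equation}\label{eq:PQ}
m^*=P(\overline{sy}-b^*\bar y),\quad b^*=Q(\bar s-m^*\bar y),\qquad P=\frac{W\|\mu\|^2}{1+W\|\mu\|^2},\quad Q=\frac{WB^2}{1+WB^2},
\end{equation}
with $Q=1$ if $B=\infty$.

When \eqref{eq:svm} is feasible, let $\kappa_i=s_i\hat f(x_i)-1\ge0$ be the slacks. The KKT conditions give $\hat\gamma\in\R^n$ with
\[
s_i\hat\gamma_i\ge0,\qquad\hat\gamma_i\kappa_i=0,\qquad\hat w=\sum_i\hat\gamma_ix_i,\qquad\hat b=B^2\sum_i\hat\gamma_i,
\]
under the same convention for $B=\infty$. To any $\gamma\in\R^n$ we attach
\[
a=(g_i\gamma_i)_i,\qquad\lambda=\sum_i\gamma_iy_i,\qquad w=\sum_i\gamma_ix_i=\lambda\mu+V^\top a .
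\]
Hats and stars carry over, and $\Delta$ denotes a hatted quantity minus the starred one. Note that $\lambda^*=m^*/\|\mu\|^2$, and that for every $B\in[0,\infty]$,
\begin{equation}\label{eq:sign}
\Delta b\sum_i\Delta\gamma_i\ge0 .
\end{equation}
Finally, put
\[
\hat m=\ip{\hat w}{\mu},\qquad e=\lambda^*V\mu+Ha^*,\qquad\zeta=\ip{a^*}{V\mu},\qquad
\mathcal E=\|e\|+|\zeta|\min\{\|\mu\|^{-1},\|q\|\}.
\]

\begin{lemma}\label{lem:compare}
Suppose that $F_1$ holds and $\|V\mu\|\le\|\mu\|/40$. Then \eqref{eq:svm} is feasible for every $B$, and
\begin{equation}\label{eq:stable}
\|\Delta w\|\le\sqrt{40}\,\mathcal E,\qquad\|\Delta a\|\le40\,\mathcal E,\qquad\sum_i\omega_i|h_i|\kappa_i\le10\,\mathcal E^2 .
\end{equation}
Moreover, for every $i$,
\begin{equation}\label{eq:identity}
y_i(\hat m-m^*)+\Delta b+g_i\big(e_i+\ip{\Delta w}{v_i}\big)=s_i\kappa_i .
\end{equation}
\end{lemma}

\begin{proof}
For all $\lambda\in\R$ and $a\in\R^n$ we have $2|\lambda\ip a{V\mu}|\le(\lambda^2\|\mu\|^2+\|a\|^2)/40$. Together with $F_1$ this gives
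\begin{equation}\label{eq:coercive}
\|\lambda\mu+V^\top a\|^2\ge(\lambda^2\|\mu\|^2+\|a\|^2)/40 .
\end{equation}
In particular the $x_i$ are linearly independent, so \eqref{eq:svm} is feasible with $b=0$.

Let $f^*(x)=\ip{w^*}x+b^*$. Since $\ip{w^*}\mu=m^*+\zeta$ and $g_i\|v_i\|^2a_i^*=h_i$, we have $f^*(x_i)=s_i+y_i\zeta+g_ie_i$. Subtracting this from $\hat f(x_i)=s_i+s_i\kappa_i$ gives
\begin{equation}\label{eq:diff}
\ip{\Delta w}{x_i}+\Delta b=s_i\kappa_i-y_i\zeta-g_ie_i .
\end{equation}
This is \eqref{eq:identity}, because $\ip{\Delta w}\mu=\hat m-m^*-\zeta$.

Multiply \eqref{eq:diff} by $\Delta\gamma_i$ and sum over $i$. By \eqref{eq:sign}, $\hat\gamma_i\kappa_i=0$ and $s_i\gamma_i^*=\omega_i|h_i|$,
\[
\|\Delta w\|^2+\sum_i\omega_i|h_i|\kappa_i\le|\zeta||\Delta\lambda|+\|e\|\|\Delta a\| .
\]
By \eqref{eq:coercive}, both $\|\Delta a\|$ and $\|\mu\||\Delta\lambda|$ are at most $\sqrt{40}\|\Delta w\|$. Also $|\Delta\lambda|\le\|q\|\|\Delta a\|$. So the right side is at most $\sqrt{40}\,\mathcal E\|\Delta w\|\le\|\Delta w\|^2+10\mathcal E^2$, and \eqref{eq:stable} follows.
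\end{proof}

\subsubsection{Expansion for Weak Signals}
From now on we write $\nu=V^\top t^s/(n\rho)$ and $U=\sum_is_i\omega_i/(n\rho)$. These agree with \eqref{eq:nuU} on $F_1$. Define the random scale
\[
S=\|\mu\|^2+\|\mu\|_\Sigma+\sigma+\Lambda|U| .
\]
A quantity is $O_P(S)$ if its ratio to $S$ is tight, and $o_P(S)$ if that ratio tends to zero in probability.

\begin{lemma}\label{lem:expand}
If $n\|\Sigma\|\to0$ and $n\|\mu\|^2\to0$, then for any sequence $B\in[0,\infty]$,
\[
\frac{\hat m}{n\rho}=u\|\mu\|^2+o_P(S),\qquad
\Big\|\frac{\hat w}{n\rho}-u\mu-\nu\Big\|_\Sigma=o_P(S),\qquad
\frac{\hat b}{n\rho}=\Lambda U+o_P(S).
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:F1} and~\ref{lem:F2}, Lemma~\ref{lem:compare} applies with probability tending to one.

\emph{Step 1: The ridge solution.} Lemma~\ref{lem:F3} and $\iota\to0$ give, in probability, $W/(n\rho)\to1$, $\overline{sy}\to u$ and $\bar y,\bar s,U\to0$. Also $\|q\|$ and $\|t\|$ are $O_P(\sqrt n)$. It follows that $P=(1+o_P(1))n\rho\|\mu\|^2$ and $Q\bar s=(1+o_P(1))n\rho\Lambda U$. By \eqref{eq:PQ},
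\begin{equation}\label{eq:ridgeasym}
\lambda^*=n\rho(u+o_P(1)),\qquad m^*=\lambda^*\|\mu\|^2,\qquad b^*=n\rho\Lambda U+o_P(nS).
\end{equation}
Thus $|m^*|+|b^*|=O_P(nS)$. Moreover $nS\to0$ in probability, because
\[
n\|\mu\|_\Sigma\le\sqrt{n\|\Sigma\|}\sqrt{n\|\mu\|^2},\qquad n\sigma\le\sqrt{n\|\Sigma\|},\qquad n\Lambda|U|\le|U| .
\]
In particular $\min_i|h_i|\ge1/2$ with probability tending to one.

\emph{Step 2: The comparison error.} Write $a^*=t^s-a'$, where $a'=m^*t^y+b^*t$. Lemma~\ref{lem:F2} gives
\[
\|V\mu\|=O_P(\sqrt n\,S),\qquad\|Ht^s\|=O_P(n^{3/2}S),\qquad\|Ht\|+\|Ht^y\|=o_P(\sqrt n).
\]
So $\|a'\|$ and $\|Ha'\|$ are $O_P(n^{3/2}S)$, and hence so is $\|e\|$. Averaging over the signs, $\ip{t^s}{V\mu}$ has second moment at most $400n\rho\|\mu\|_\Sigma^2$. Therefore
\[
\zeta=O_P(\sqrt n\,S)+O_P(n^2S^2)=o_P(nS).
\]
We conclude that $\mathcal E=O_P(n^{3/2}S)$. By \eqref{eq:stable} and $nS\to0$,
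\begin{equation}\label{eq:errors}
\|\Delta w\|+\|\Delta a\|=O_P(n^{3/2}S),\qquad\sum_i\omega_i\kappa_i=O_P(n^3S^2)=o_P(n^2S).
\end{equation}
Also $|\hat\lambda|\le|\lambda^*|+\|q\|\|\Delta a\|=O_P(n)$.

\emph{Step 3: The weight vector.} Since $\sqrt n\|\mu\|\to0$, we have $|\hat m-m^*|\le|\zeta|+\|\mu\|\|\Delta w\|=o_P(nS)$. This proves the first claim. Next,
\[
\hat w-n\rho(u\mu+\nu)=(\lambda^*-n\rho u)\mu-V^\top a'+\Delta w .
\]
The first term has $\Sigma$-norm $o_P(nS)$. For the second,
\[
\|V^\top a'\|^2\le(|m^*|+|b^*|)^2W+\|a'\|\|Ha'\|=O_P(n^3S^2).
\]
Hence the last two terms have $\Sigma$-norm $O_P(\|\Sigma\|^{1/2}n^{3/2}S)=o_P(nS)$.

\emph{Step 4: The intercept.} Multiply \eqref{eq:identity} by $\omega_i$ and sum. Using $\omega_ig_i=t_i$ and $t_i\|v_i\|^2\Delta a_i=\Delta\gamma_i$, we obtain
\begin{equation}\label{eq:intercept}
W\Delta b+\sum_i\Delta\gamma_i=\sum_i\omega_is_i\kappa_i-W\bar y(\hat m-m^*)-\hat\lambda\ip t{V\mu}-\ip{Ht}{t^s}+\ip{Ht}{a'-\Delta a}.
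\end{equation}
We show that all five terms on the right are $o_P(n^2S)$. For the first, second and fifth this follows from Steps 2 and 3.

For the third, $\E\ip q{V\mu}^2=n\rho\|\mu\|_\Sigma^2$ and $\E\|t-q\|^2=n\rho\iota^2=o(n)$. So $\ip t{V\mu}=o_P(nS)$, while $\hat\lambda=O_P(n)$.

For the fourth, average over the signs first, then use $t_i\le20q_i$ and \eqref{eq:second}:
\[
\E\big[\ip{Ht}{t^s}^2\mid g_1,\dots,g_n\big]\le400\|q\|^4\big(400\|\Sigma\|_F^2+n\iota^2\|\Sigma\|^2\big)=o_P(n^3\|\Sigma\|_F^2)=o_P(n^4\sigma^2).
\]

By \eqref{eq:sign}, the left side of \eqref{eq:intercept} has absolute value at least $W|\Delta b|$. Thus $\Delta b=o_P(nS)$, and \eqref{eq:ridgeasym} completes the proof.
\end{proof}

\begin{lemma}\label{lem:nu}
Let $\bar\xi=\sum_is_iq_i\xi_i/\|q\|$ and $\vartheta=\Sigma\bar\xi/\|\Sigma\|_F$. If $\|\Sigma\|\to0$, then $\|\Sigma^{1/2}\nu/\sigma-\vartheta\|\to0$ in probability. In particular $\|\nu\|_\Sigma=O_P(\sigma)$.
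\end{lemma}

\begin{proof}
We have $n\rho\,\Sigma^{1/2}\nu-\|q\|\Sigma\bar\xi=\sum_is_iq_i(d_i^{-1}-1)\Sigma\xi_i$. The expected squared norm of this sum is $n\rho\,\E[(d_1^{-1}-1)^2\|\Sigma\xi_1\|^2]$. The variable $d_1^{-1}-1$ is bounded and tends to zero in probability, so H\"older's inequality and Lemma~\ref{lem:regular}(a) show that the expectation is $o(\|\Sigma\|_F^2)$. The claim follows from $\|q\|^2/(n\rho)\to1$ and $\E\|\vartheta\|^2=1$.
\end{proof}

\subsection{Proofs of Main Theorems}\label{sec:A2}
For a test point,
\begin{equation}\label{eq:score}
y\hat f(x)=\hat m+y\hat b+y\ip{\hat w}z .
\end{equation}
Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
R_0\le\frac{\|\hat w\|_\Sigma^2}{(\hat m-|\hat b|)^2}\qquad\text{if }\hat m>|\hat b| .
\end{equation}
For the other direction, let $c_0$ be as in Lemma~\ref{lem:regular} and let $p_0=\PP(g\ge1)$, which is positive since $\E g^2=1$. With probability at least $c_0p_0/2$, the test point has $y\hat b=-|\hat b|$ and $y\ip{\hat w}z\le-c_0\|\hat w\|_\Sigma$. Hence
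\begin{equation}\label{eq:anti}
R_0<c_0p_0/2\quad\Longrightarrow\quad|\hat b|+c_0\|\hat w\|_\Sigma\le\hat m .
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:bound} (Test Error Bound)}\label{sec:proof1}
\begin{proof}
In this proof $\lesssim$ and $\asymp$ hide absolute constants. Put $\varepsilon=\sqrt{n\|\Sigma\|/\delta}$, $\chi=\delta^{-2/k}n^{2/k-1}$ and $\beta=C_g\chi$. Since $\rho\ge1$, $n\rho\Lambda\le1$ and $\eta_*\le u$, the hypotheses give
\begin{equation}\label{eq:hyp}
\chi\le\frac{\eta_*}C,\qquad\max\{\varepsilon,\ \chi n\rho\Lambda\}\le\frac u{\sqrt C}\min\{1,n\rho\|\mu\|^2\}.
\end{equation}

\paragraph{Probability accounting.}
For large $C$ we have $\varepsilon\le1/40$ and $\beta\le\eta_*/100$. By Lemmas~\ref{lem:F1}--\ref{lem:F3}, the event $F_1\cap F_2(\varepsilon)\cap F_3(\beta)$ has probability at least $1-5\delta$. We work on this event, where Lemma~\ref{lem:compare} applies.

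\paragraph{The ridge solution.}
Groups with $\pi_I=0$ are empty, and the others have $\pi_I\ge\eta_*/2$. So $F_3$ gives
\[
W_I\asymp\|q_I\|^2\asymp\pi_In\rho,\qquad|\bar s|,|\bar y|\le5\beta,\qquad|\overline{sy}-u|\le9\beta .
\]
In particular $P\asymp\min\{1,n\rho\|\mu\|^2\}$ and $Q\asymp n\rho\Lambda$. By \eqref{eq:PQ} and \eqref{eq:hyp}, for large $C$,
\begin{equation}\label{eq:mb}
m^*\ge\tfrac34uP,\qquad|b^*|\le10\beta Q\le\tfrac18uP .
\end{equation}
Comparing $J^*$ with $J(0,0)$ and with $J(P,0)$ gives
\begin{equation}\label{eq:J}
J^*\le W,\qquad J^*\le\frac W{1+W\|\mu\|^2}+4\sum_{i:\,s_i\ne y_i}\omega_i\lesssim W\Big(\frac1{1+W\|\mu\|^2}+\eta\Big).
\end{equation}

\paragraph{The norm of $\hat w$.}
From the definition of $J$, $|\lambda^*|\|\mu\|\le\sqrt{J^*}$ and $\|a^*\|^2\le20J^*$. The residual $h_i$ has a common value $h_I$ on each group, so
\[
\|Ha^*\|\le\sum_I|h_I|\|Ht_I\|\lesssim\varepsilon\sum_I|h_I|\sqrt{W_I}\le2\varepsilon\sqrt{J^*}.
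\]
With $\|V\mu\|\le\varepsilon\|\mu\|$ this gives $\mathcal E\lesssim\varepsilon\sqrt{J^*}$. Also $\|V^\top a^*\|^2=\sum_i\omega_ih_i^2+\ip{a^*}{Ha^*}\lesssim J^*$. By \eqref{eq:stable}, $\|\Delta w\|\lesssim\varepsilon\sqrt{J^*}$ and $\|\hat w\|^2\lesssim J^*$.

\paragraph{The two class margins.}
Fix $y\in\{-1,1\}$ and let $I=\{i:y_i=s_i=y\}$, so that $W_I\asymp W$. We have $\|t_I\|^2\le20W_I$ and $\|V^\top t_I\|^2=W_I+\ip{t_I}{Ht_I}\lesssim W_I$. Multiply \eqref{eq:identity} by $y\omega_i/W_I$, sum over $I$, and use $\kappa_i\ge0$:
\[
\hat m+y\hat b\ge m^*+yb^*-\frac{\|t_I\|\|e\|+\|V^\top t_I\|\|\Delta w\|}{W_I}.
\]
The fraction is $\lesssim\varepsilon\sqrt{J^*/W}\le\varepsilon$, so by \eqref{eq:hyp} it is at most $uP/8$ for large $C$. With \eqref{eq:mb} we get $\hat m-|\hat b|\ge uP/2$.

\paragraph{Conclusion.}
Let $\theta=W\|\mu\|^2$, so that $1/P=1+1/\theta$. By \eqref{eq:cheb} and \eqref{eq:J},
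\[
R-\eta=uR_0\lesssim\frac{\|\Sigma\|J^*}{uP^2}\lesssim\frac{\|\Sigma\|W}u\Big(\eta+\frac1\theta+\frac1{\theta^2}\Big).
\]
Since $W\asymp n\rho$, this is \eqref{eq:bound}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:iff} (Exact Cost of the Intercept)}\label{sec:proof2}
\begin{proof}
Passing to subsequences, we may assume that $n\|\mu\|^2$ either stays away from zero or tends to zero.

\paragraph{Strong signals.}
Suppose that $n\|\mu\|^2$ stays away from zero. Then $\|\mu\|_\Sigma^2/\|\mu\|^4$ and $\|\Sigma\|_F^2/(n\|\mu\|^4)$ are $O(n\|\Sigma\|)$, so \eqref{H1} and \eqref{H2} hold. Also $\Lambda=O(\|\mu\|^2)$. Since $\min\{1,a^2\}\le a^{k/2}$ for $a\ge0$, the expression in \eqref{I} is $O(n^{1-k/2})$, and \eqref{I} holds. For each fixed $\delta$, Theorem~\ref{thm:bound} applies for large $n$ and gives $R-\eta=O(n\|\Sigma\|)$. So overfitting is benign, and all assertions hold in this case.

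From now on $n\|\mu\|^2\to0$, and Lemma~\ref{lem:expand} applies.

\paragraph{Meaning of \eqref{I}.}
The ratio $\Lambda U/\|\mu\|^2$ is the sum of the i.i.d.\ symmetric variables $X_i=s_i\Lambda/(n\rho\|\mu\|^2g_i^2d_i)$. The variable $d_i$ is independent of $g_i$, is at least $1/20$, and is at most $2$ with probability at least $1/2$. Hence $n\E\min\{1,X_1^2\}$ is within constant factors of the expression in \eqref{I}. By Lemma~\ref{lem:zeroone},
\begin{equation}\label{eq:meaning}
\eqref{I}\iff\Lambda U=o_P(\|\mu\|^2)\iff\PP(\Lambda|U|>2\|\mu\|^2)\to0 .
\end{equation}

\paragraph{Sufficiency.}
Under the three conditions, $S=(1+o_P(1))\|\mu\|^2$. Lemmas~\ref{lem:expand} and~\ref{lem:nu} give $\hat m=n\rho\|\mu\|^2(u+o_P(1))$ and $|\hat b|+\|\hat w\|_\Sigma=o_P(n\|\mu\|^2)$. Now \eqref{eq:cheb} proves (a).

\paragraph{Necessity of \eqref{I}.}
Suppose that overfitting is benign. By \eqref{eq:anti} and Lemma~\ref{lem:expand}, with probability tending to one,
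\begin{equation}\label{eq:nec}
\Lambda|U|+c_0\|u\mu+\nu\|_\Sigma\le\|\mu\|^2+o_P(S).
\end{equation}
Apply Lemma~\ref{lem:regular}(a) to $\bar\xi$ given $\mathcal G$. With Lemma~\ref{lem:nu}, it shows that $\|\nu\|_\Sigma\ge\sigma/3$ with probability at least $c_0-o(1)$. The law of $\nu$ is symmetric, so with probability at least $c_0/2-o(1)$ we also have $\mu^\top\Sigma\nu\ge0$. On that event $\|u\mu+\nu\|_\Sigma\ge\max\{u\|\mu\|_\Sigma,\sigma/3\}$, and \eqref{eq:nec} gives $c_1S\le2\|\mu\|^2+o_P(S)$ for a constant $c_1>0$.

Thus $S\le4\|\mu\|^2/c_1$ with positive probability for all large $n$. Since $\|\mu\|_\Sigma+\sigma$ is deterministic, it is $O(\|\mu\|^2)$. Inserting this in \eqref{eq:nec} gives $\Lambda|U|\le2\|\mu\|^2$ with probability tending to one. By \eqref{eq:meaning}, condition \eqref{I} holds and $\Lambda U=o_P(\|\mu\|^2)$.

\paragraph{Necessity of \eqref{H2}.}
We now know that $S=O_P(\|\mu\|^2)$. Under the joint law of the sample and the test point, Lemma~\ref{lem:expand} and \eqref{eq:score} give
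\[
y\hat f(x)/(n\rho)=u\|\mu\|^2+y\ip{u\mu+\nu}z+o_P(\|\mu\|^2).
\]
The left side is negative with probability tending to zero, and $y$ is independent of $(\nu,z)$. So $\PP(|\ip{u\mu+\nu}z|>2\|\mu\|^2)\to0$. By symmetry the same holds with $-\nu$ in place of $\nu$. Therefore
\begin{equation}\label{eq:tails}
\PP(|\ip\nu z|>2\|\mu\|^2)\to0,\qquad\PP(u|\ip\mu z|>2\|\mu\|^2)\to0 .
\end{equation}
By Lemma~\ref{lem:nu}, $\ip\nu z/\sigma=g\ip{\bar\xi}{\Sigma\xi}/\|\Sigma\|_F+o_P(1)$. By Lemma~\ref{lem:regular}(a), the test point has $g\|\Sigma\xi\|\ge\|\Sigma\|_F/2$ with probability at least $c_0p_0$. Condition on such a test point and on $\mathcal G$. Then $\ip{\bar\xi}{\Sigma\xi}/\|\Sigma\xi\|$ is a sum of $n$ independent centered terms with total variance one. Their $r$th absolute moments sum to $O((\max_iq_i/\|q\|)^{r-2})$, which tends to zero in probability because $\E g^{-2}<\infty$. By Lyapunov's theorem the sum is asymptotically standard normal.

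It follows that $\liminf\PP(|\ip\nu z|>L\sigma)>0$ for every fixed $L$. With \eqref{eq:tails} this forces $\sigma=o(\|\mu\|^2)$, which is \eqref{H2}.

\paragraph{Necessity of \eqref{H1}.}
If $\xi$ is Gaussian, then $\PP(|\ip\mu z|\ge L\|\mu\|_\Sigma)$ stays away from zero for every fixed $L$. By Lemma~\ref{lem:regular}(b), the same is true if $g$ is unbounded. In both cases \eqref{eq:tails} forces \eqref{H1}. If $\sqrt n\|\Sigma\|=O(\|\Sigma\|_F)$, then \eqref{H2} gives $\|\mu\|_\Sigma^2/\|\mu\|^4\le\|\Sigma\|/\|\mu\|^2\to0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:limit} (Limit Law)}\label{sec:proof3}
\begin{proof}
The law of large numbers and \eqref{eq:Y} imply $\tau_n\to0$. Along a subsequence on which $n\|\mu\|^2$ stays away from zero, the preceding proof gives $(A_1,A_2,A_3)=(1,0,0)$ and $R\to\eta$, as claimed. So assume $n\|\mu\|^2\to0$.

\paragraph{The intercept.}
Apply Lemma~\ref{lem:regular}(b) to the signs. Given the $g_i$, the sum $\sum_is_iq_i^2$ is at least $c_0(\sum_iq_i^4)^{1/2}$ with probability at least $c_0$. So \eqref{eq:Y} implies $(\sum_iq_i^4)^{1/2}=O_P(n\tau_n)$. Given the $g_i$, the difference $n\rho U-\sum_is_iq_i^2$ has second moment $\iota^2\sum_iq_i^4$, and is therefore $o_P(n\tau_n)$. Hence $U/\tau_n\Rightarrow Y$ and $S=O_P(\Gamma_n)$.

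\paragraph{The test noise.}
Apply Lemma~\ref{lem:regular} to $\bar\xi$ given $\mathcal G$. Part (c) gives $\|\vartheta\|\to1$ in probability. Part (a), applied to each row of $\Sigma$, gives
\[
\E\sum_j|\vartheta_j|^r=O\big((\|\Sigma\|/\|\Sigma\|_F)^{r-2}\big)\to0 .
\]
By Lyapunov's theorem, the law of $\ip\vartheta\xi$ given the sample converges weakly to $N(0,1)$, in probability.

\paragraph{Conclusion.}
By Lemmas~\ref{lem:expand} and~\ref{lem:nu} and the assumption $\|\mu\|_\Sigma=o(\Gamma_n)$,
\[
\frac{y\hat f(x)}{n\rho\Gamma_n}=A_1+A_2\,yg\ip\vartheta\xi+A_3\,yU/\tau_n+Z_n,
\]
where the second moment of $Z_n$ given the sample is $o_P(1)$. Let $\mathcal L(a)$ be the law of $A_1+A_2gG+A_3ya$, which is weakly continuous in $a$. The conditional law of the left side is within L\'evy distance $o_P(1)$ of $\mathcal L(U/\tau_n)$. As a random probability measure, it therefore converges in distribution to $\mathcal L(Y)$.

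Almost surely $\mathcal L(Y)$ has no atom at zero. This is clear if $A_2>0$. If $A_2=0$, it holds because $A_1+A_3=1$ and $Y$ has a density. The continuous mapping theorem then applies to the masses of $(-\infty,0)$ and $(-\infty,0]$, and $R_0$ lies between these two masses.
\end{proof}

\subsection{Supplementary Material}\label{sec:A3}

\subsubsection{Proof of Corollary~\ref{cor:iso} (Isotropic Case)}\label{sec:proofcor}
\begin{proof}
Here $\Sigma=I_p$, without normalization. Suppose first that $p\gg n$. Then \eqref{H2} reads $\|\mu\|\gg(p/n)^{1/4}$ and implies \eqref{H1}, so Theorem~\ref{thm:iff} gives the equivalence. If \eqref{H2} holds and $B$ is bounded, then $\Lambda=o(\|\mu\|^2)$ and the expression in \eqref{I} is $O(n^{1-k/2})$. The claim for $B=\infty$ follows from \eqref{eq:explicit}.

It remains to rule out benign overfitting along a subsequence with $p=O(n)$. Suppose it occurs. By \eqref{eq:anti}, with probability tending to one $|\hat b|+c_0\|\hat w\|\le\hat m$, and then $\hat m>0$. Let $j_n=\lceil\sqrt n\rceil$. Write $\hat w=w'+w''$, where $w'$ keeps the $\min\{j_n,p\}$ coordinates of largest magnitude. Then
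\begin{equation}\label{eq:flat}
\|w''\|_\infty\le\hat m/(c_0\sqrt{j_n}).
\end{equation}

\emph{Step 1: Fitting the flipped labels makes $w''$ large.} Consider the events
\[
\{y_N\ne y,\ y(b+\ip az)\ge0\},\qquad b\in\R,\quad a\text{ with at most }j_n\text{ nonzero entries}.
\]
Each has probability at least $\eta/2$. By Sauer's lemma, they pick out at most $p^{j_n}(n+1)^{j_n+1}=e^{o(n)}$ subsets of any $n$ points. By the Vapnik--Chervonenkis inequality, with probability tending to one each of them contains at least $\eta n/4$ sample points.

Take $(a,b)=(w',\hat b)$. Each of the corresponding points has $y_i\hat f(x_i)<0$, so \eqref{eq:score} forces $|\ip{w''}{z_i}|>\hat m$. On the other hand, symmetrization and contraction give
\[
\E\sup_{\|a\|\le1}\sum_i|\ip a{z_i}|\le n+4\sqrt{np}=O(n).
\]
By Markov's inequality there is a constant $c_1>0$ such that $\|w''\|\ge c_1\hat m$ with probability at least $1/2-o(1)$.

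\emph{Step 2: A large $w''$ causes test errors.} On this event, \eqref{eq:flat} and Lyapunov's theorem show that $\ip{w''}\xi/\|w''\|$ is asymptotically standard normal given the sample. It is independent of $(y,g,\ip{w'}\xi)$. The test point has $g\ge1$ and $y(\hat b+\ip{w'}z)\le0$ with probability at least $p_0/2$. It is then misclassified whenever $y\ip{w''}\xi<-\hat m$. Hence $R_0\ge\frac{p_0}2\PP(G<-1/c_1)-o(1)$, a contradiction.
\end{proof}

\subsubsection{Auxiliary Lemmas}\label{sec:aux}
For independent centered $X_j$ and $1\le a\le2$, the inequality of \citet{vBE1965} states that
\begin{equation}\label{eq:vbe}
\E\Big|\sum_jX_j\Big|^a\le2\sum_j\E|X_j|^a .
\end{equation}
For $r\ge2$, the Marcinkiewicz--Zygmund and Minkowski inequalities give
\begin{equation}\label{eq:mz}
\Big\|\sum_jX_j\Big\|_{L^r}^2\le C_r\sum_j\|X_j\|_{L^r}^2 .
\end{equation}
Call a random vector \emph{regular} if its coordinates are independent and centered, with unit variance and $r$th absolute moments at most $K'$. By \eqref{eq:mz}, we can fix $K'=K'(r,K)\ge1$ so that $\sum_ia_i\xi_i$ is regular for every unit vector $a$.

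\begin{lemma}\label{lem:regular}
There are $c_0,C_0>0$, depending only on $r$ and $K$, such that for every regular $X$, nonzero matrix $A$ and vector $a$:
\begin{enumerate}
\item[(a)] $\E\|AX\|^r\le C_0\|A\|_F^r$ and $\PP(\|AX\|\ge\|A\|_F/2)\ge c_0$;
\item[(b)] $\PP(\ip aX\ge c_0\|a\|)\ge c_0$;
\item[(c)] $\E\big|\|AX\|^2/\|A\|_F^2-1\big|\le C_0(\|A\|/\|A\|_F)^{2-4/r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply \eqref{eq:mz} to each row of $A$, and then Minkowski's inequality in $L^{r/2}$. Since $\E\|AX\|^2=\|A\|_F^2$, the second claim is the Paley--Zygmund inequality with exponent $r/2$.

(b) Let $\|a\|=1$ and $Z=\ip aX$. Since $\E Z^2=1$ and $\E|Z|^r\le C_0$, H\"older's inequality bounds $\E|Z|$ from below. As $\E Z=0$, we have $\E Z_+=\E|Z|/2$. Apply the Paley--Zygmund inequality to $Z_+$.

(c) Let $M=A^\top A/\|A\|_F^2$, which has trace one. The off-diagonal part of $X^\top MX$ has second moment at most $2\|M\|_F^2\le2\|M\|$. By \eqref{eq:vbe}, the moment of order $r/2$ of $\sum_jM_{jj}(X_j^2-1)$ is at most a constant times $\sum_jM_{jj}^{r/2}\le\|M\|^{r/2-1}$. Since $r\le4$, both parts have $L^1$ norm $O(\|M\|^{1-2/r})$.
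\end{proof}

\begin{lemma}\label{lem:zeroone}
For each $n$ let $Z_n$ be a sum of $n$ independent copies of a symmetric variable $X_n$, and fix $L>0$. The following are equivalent:
\[
\text{(i) } n\E\min\{1,X_n^2\}\to0;\qquad\text{(ii) } Z_n\to0\text{ in probability};\qquad\text{(iii) }\PP(|Z_n|>L)\to0 .
\]
\end{lemma}

\begin{proof}
Truncation at $1$ and Chebyshev's inequality show that (i) implies (ii), and (ii) clearly implies (iii).

Under (iii) the sequence $Z_n$ is tight. Every subsequential limit is symmetric, supported in $[-L,L]$, and infinitely divisible \citep[Chapter XVII]{Feller1971}. For each $m$, such a limit is a sum of $m$ i.i.d.\ terms. These must lie in $[-L/m,L/m]$, so the variance of the limit is at most $L^2/m$. The limit is therefore zero, which gives (ii).

Assume (ii), and let $\varphi_n$ be the characteristic function of $X_n$, which is real. Then $\varphi_n^n\to1$ uniformly on $[0,1]$. By continuity $\varphi_n>0$ on $[0,1]$ for large $n$, so $0\le n(1-\varphi_n)\le-n\log\varphi_n\to0$ uniformly there. Integrating over $[0,1]$ gives $n\E[1-(\sin X_n)/X_n]\to0$. Since $1-(\sin a)/a$ is at least a constant times $\min\{1,a^2\}$, this proves (i).
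\end{proof}

\end{document}
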